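\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Rg}{Rg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimal Certificates for Minimum Trace Factor Analysis under a $k$-Factor Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solution of constrained minimum trace factor analysis (CMTFA) is certified by a matrix $T$ whose columns lie in the null space of the reduced covariance matrix. We ask how many columns $T$ needs when $n$ observables are generated by $k$ latent factors. The worst case is exactly $\min\{\max(k,2),b(n)\}$, where $b(n)\approx\sqrt{2n}$ is the Barvinok--Pataki bound. We also show that the nonconvex search for $T$ has no spurious local minimum with $k+1$ columns, or with $\max(k,2)$ columns if the loadings are in general position. Both thresholds are sharp. For arbitrary matrices, we bound the error of a local minimum by a quantity that ignores any chosen part of low rank.
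\end{abstract}

\section{INTRODUCTION}

Factor analysis explains the covariance matrix $\Sigma_x$ of $n$ observables by splitting it into a diagonal noise part $D$ and a positive semidefinite part $\Sigma_x-D$. Minimum trace factor analysis (MTFA) \cite{ledermann} selects the splitting in which $\Sigma_x-D$ has the least trace. Its constrained version, CMTFA \cite{bentler}, also requires $D\succeq0$. Optimality is proved by exhibiting a matrix $T$ with $(\Sigma_x-D)T=0$ and with rows of suitable lengths \cite{dellariccia}. The classical algorithms for CMTFA search over such a matrix directly \cite{bentler,tenberge}, in the way now associated with Burer and Monteiro \cite{burer}.

Hasan, Wei and Moharrer \cite{hasan} solved CMTFA for a latent star, which is a model with one factor. The solution has rank $n-1$ if one loading dominates the others, and rank $1$ otherwise. Most of their paper is devoted to building $T$ in the second case, and their $T$ has $n$ columns. Two columns would do, because non-dominant loadings are the side lengths of a closed polygon in the plane. This raises the question studied here: \emph{how many columns does $T$ need when there are $k$ factors?} The star suggests $k+1$. It turns out to be the only exception, and $k$ columns suffice for every $k\ge2$.

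Earlier work on the number $r$ of columns falls into three groups. The first concerns existence. The theorem of Barvinok and Pataki \cite{barvinok,pataki} gives a certificate with $r(r+1)/2\le n$. Better bounds are known for sparse cost matrices \cite{nagy}, and for \emph{maximizing} a positive semidefinite cost of low rank \cite{frostig}. The second group concerns local minima over matrices with unit rows. These are all global for every cost if $r>n/2$, and for almost every cost if $r(r+1)/2>n$ \cite{boumal}. The first bound is sharp \cite{ocarroll} and the second is essentially sharp \cite{waldspurger}. Smaller $r$ works when the solution has rank one and a well conditioned dual \cite{rakoto}. The third group bounds the error of a local minimum. Mei, Misiakiewicz, Montanari and Oliveira \cite{mei} showed that it is at most $1/(r-1)$ times the range of the objective.

Apart from \cite{hasan}, the works nearest to this one are \cite{wu} and \cite{mei}. Wu \cite{wu} obtained the dimension-free bound $r\ge2k$ for costs of rank-width at most $k$, valid for second-order critical points that satisfy an extra hypothesis called non-flatness. That class of costs is larger than ours. For costs of rank $k$ plus a diagonal, we lower $2k$ to the sharp value $k+1$ and remove the hypothesis on the critical point. We then extend the inequality of \cite{mei} so that a part of rank $k$, however large, contributes nothing to the range. Our existence theorem goes one column lower, and it gives a rank bound for general semidefinite programs as well. We study certificates and critical points only, and make no claim about running times.

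Section II sets up the problem and summarizes the results. Sections III and IV treat the dominant and non-dominant cases, and together they answer the question above. Section V shows what one spare column achieves, and Section VI treats approximate factor models. Two auxiliary lemmas are proved in the appendices, after the conclusion.

\section{Problem Formulation and Outline of the Solution}

A prime denotes transposition, $\ip{X}{Y}=\tr X'Y$, and $\|X\|^2=\ip XX$. The null space and column space of $X$ are $\mathcal N(X)$ and $\mathcal R(X)$. The rows of $A,T,U,V,H$ are $a_i',t_i',u_i',v_i',h_i'$. The diagonal matrices $D$ and $\Delta$ have entries $d_i$ and $\delta_i$. The \emph{index} $\ind\Phi$ of a quadratic form $\Phi$ is the largest dimension of a subspace on which it is negative definite.

Let $1\le k<n$. A \emph{$k$-factor model} is $\mathbf X=A\mathbf Y+\mathbf Z$, where $A\in\R^{n\times k}$, the vector $\mathbf Y$ is standard Gaussian, and $\mathbf Z$ is independent Gaussian noise with diagonal covariance $\Psi\succ0$. Thus
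\begin{equation}\label{model}
\Sigma_x=AA'+\Psi .
\end{equation}
We say that $A$ is in \emph{general position} if every $k$ of its rows are linearly independent. The stars of \cite{hasan} have $k=1$ and nonzero loadings, so they are in general position.

A diagonal matrix $D$ is \emph{feasible} if $0\preceq D\preceq\Sigma_x$. CMTFA maximizes $\tr D$ over feasible $D$. A \emph{certificate} for a feasible $D$ is a matrix $T\in\R^{n\times r}$ such that, for all $i$,
\begin{equation}\label{cert}
(\Sigma_x-D)T=0,\quad \|t_i\|\ge1,\quad d_i(\|t_i\|^2-1)=0 .
\end{equation}
Della Riccia and Shapiro \cite{dellariccia} proved that a feasible $D$ is optimal if and only if it has a certificate. Put $f(T)=\ip T{\Sigma_xT}$. If $D$ is feasible and all $\|t_i\|\ge1$, then
\[
f(T)-\tr D=\ip T{(\Sigma_x-D)T}+\sum_i d_i(\|t_i\|^2-1)\ge0,
\]
with equality exactly when \eqref{cert} holds. Hence a certificate for one optimal $D$ is a certificate for all of them. Since $DT=\Sigma_xT$ determines $D$, the solution $D^*$ is unique. We write $\rho(\Sigma_x)$ for the least number of columns of a certificate, and $b(n)$ for the largest integer $b$ with $b(b+1)/2\le n$.

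We call $A$ \emph{non-dominant} if $A'U=0$ for some matrix $U$ with unit rows, and \emph{dominant} otherwise. By \eqref{cert}, $A$ is non-dominant exactly when $D^*=\Psi$, that is, when CMTFA recovers the model. For $k=1$ this is the condition $|a_i|\le\sum_{j\ne i}|a_j|$ for all $i$; see \cite[Theorem 2]{hasan} and \cite[Theorem 3.4]{saunderson}.

One searches for a certificate with $r$ columns by solving
\begin{equation}
\min\{f(T):\ T\in\R^{n\times r},\ \|t_i\|\ge1\text{ for all }i\}.\tag{$P_r$}
\end{equation}
The minimum is attained because $\Sigma_x\succ0$, and any certificate with $r$ columns is a global minimizer.

To describe local minimizers, let $U$ have unit rows and let $S$ be symmetric. A matrix $H$ is \emph{tangent} at $U$ if $h_i'u_i=0$ for all $i$. We call $(S,U)$ a \emph{critical pair} if
\begin{equation}\label{crit}
SU=0\quad\text{and}\quad\ip H{SH}\ge0\ \text{ for all tangent }H .
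\end{equation}
These are the first and second order necessary conditions for minimizing $\ip U{CU}$ over matrices with unit rows, where $C-S$ is the diagonal matrix of Lagrange multipliers \cite{boumal}.

Let $T$ be a local minimizer of $(P_r)$, and put $N=\diag(\|t_i\|)$ and $U=N^{-1}T$. Varying the rows with their lengths fixed, we obtain a diagonal $D$ such that $(S,U)$ is a critical pair for
\begin{equation}\label{reduce}
S=N(\Sigma_x-D)N=(NA)(NA)'+N^2(\Psi-D).
\end{equation}
When $t_i$ is multiplied by $1+\epsilon$, the derivative of $f$ at $\epsilon=0$ is $2d_i\|t_i\|^2$. So $d_i\ge0$, with equality if $\|t_i\|>1$. Consequently, \emph{$T$ is a certificate as soon as the matrix $S$ in \eqref{reduce} is positive semidefinite.} Note that $NA$ is in general position if $A$ is.

Our main result is that, over all $k$-factor models with $n$ observables,
\begin{equation}\label{main}
\max\rho(\Sigma_x)=\min\{\max(k,2),\,b(n)\}.
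\end{equation}
For dominant loadings in general position, the whole null space of $\Sigma_x-D^*$ has dimension at most $k$, and the upper bound is easy. For non-dominant loadings that null space has dimension at least $n-k$, and a narrow certificate has to be found inside it. We find one by showing that a minimizer of $(P_k)$ is a certificate when $k\ge2$.

\section{Dominant Case}

We begin with the models that CMTFA does not recover. The following theorem extends the gap between ranks $1$ and $n-1$ found in \cite{hasan}. It also supplies the lower bound in \eqref{main} for $k\ge2$.

\begin{thm}\label{thm:dom}
Let $A$ be dominant and in general position. Then
\[
n-k\le\rank(\Sigma_x-D^*)\le n-1,
\]
and $D^*$ agrees with $\Psi$ in at most $k-1$ diagonal entries. Conversely, for all $1\le c\le k<n$ there is such a model with $\rank(\Sigma_x-D^*)=n-c$. If $c\le b(n)$, it can be chosen with $\rho(\Sigma_x)=c$.
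\end{thm}

The proof uses two lemmas, both of which return in the next section. The first is a rank count in the spirit of the identifiability argument of Anderson and Rubin \cite{anderson}.

\begin{lem}\label{lem:inj}
Let $S=AJA'+\Delta$, where $A\in\R^{n\times k}$ is in general position, $J$ is symmetric, and $\Delta\ne0$ is diagonal. Suppose that $ST=0$ for a matrix $T$ without zero rows. Then fewer than $k$ of the $\delta_i$ vanish, and $x\mapsto A'x$ is injective on $\mathcal N(S)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:inj}}]
Put $M=JA'T$ and $Z=\{i:\delta_i=0\}$. Since $AM=-\Delta T\ne0$, the space $\mathcal N(M')$ is a proper subspace of $\R^k$. It contains $a_i$ for every $i\in Z$. By general position, $|Z|<k$ and these $a_i$ are linearly independent. If $Sx=0$ and $A'x=0$, then $\Delta x=0$. So $x$ is supported on $Z$ and $\sum_{i\in Z}x_ia_i=0$, which gives $x=0$.
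\end{proof}

\begin{lem}\label{lem:schur}
Let $\Delta$ be an invertible diagonal matrix with at most $c$ negative entries. Let $V\in\R^{n\times c}$ satisfy $Q=-V'\Delta V\succ0$. Then $S=\Delta+\Delta VQ^{-1}V'\Delta$ is positive semidefinite, and $\mathcal N(S)=\mathcal R(V)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:schur}}]
The decomposition $\R^n=\mathcal R(V)\oplus\mathcal N(V'\Delta)$ is orthogonal for the nondegenerate form $x'\Delta x$. This form has index at most $c$ and is negative definite on the first summand, which has dimension $c$. It is therefore positive definite on the second summand, where it equals $x'Sx$. Finally, $SV=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dom}}]
Apply Lemma \ref{lem:inj} with $J=I$, $\Delta=\Psi-D^*\ne0$ and a certificate $T$. It gives the claim about the diagonal entries and $\dim\mathcal N(\Sigma_x-D^*)\le k$. This dimension is positive because $T\ne0$.

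For the converse, choose $V\in\R^{n\times c}$ with unit rows, every $c$ of which are independent. If $c\le b(n)$, require also that the matrices $v_iv_i'$ span the symmetric $c\times c$ matrices. A generic matrix has these properties after its rows are normalized. Let $\delta_i=-1$ for $i\le c$ and $\delta_i=\eta$ for $i>c$, where $\eta>0$ is so small that $Q=-V'\Delta V\succ0$. Put
\[
A=[A_0\ \ A_1],\qquad A_0=\Delta VQ^{-1/2},
\]
where $A_1$ has $k-c$ columns, all in $\mathcal N(V')$.

We can choose $A_1$ so that $A$ is in general position. Indeed, fix a set of $k$ rows. On these rows $A_0$ has rank $c$. Also $\mathcal R(A_0)+\mathcal N(V')=\R^n$, because $V'A_0$ is invertible. So the restricted columns of $A_0$ can be completed to a basis of $\R^k$ by restrictions of vectors in $\mathcal N(V')$. Each $k\times k$ minor of $A$ is thus a nonzero polynomial on the linear space of admissible $A_1$, and a generic $A_1$ makes all of them nonzero.

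Take any diagonal $\Psi\succ\eta I$ and put $D=\Psi-\Delta\succ0$. By Lemma \ref{lem:schur},
\[
\Sigma_x-D=(\Delta+A_0A_0')+A_1A_1'
\]
is positive semidefinite with null space $\mathcal R(V)$. Hence $V$ is a certificate, $D^*=D\ne\Psi$, and the rank is $n-c$. Any certificate has unit rows and has the form $VW$, so that $v_i'(WW'-I)v_i=0$ for all $i$. If $c\le b(n)$, this forces $WW'=I$, and $W$ has at least $c$ columns.
\end{proof}

General position is needed for the gap. Two independent stars, only one of them dominant, have a solution whose rank is the number of observables in the dominant star.

\section{Non-Dominant Case}

We now turn to the models that CMTFA recovers, for which the rank of the solution gives no useful bound on $\rho(\Sigma_x)$. The argument does not use non-dominance, so we state the result for all models.

\begin{thm}\label{thm:main}
Let $1\le k<n$.
\begin{enumerate}
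\item[(a)] If $k\ge2$ and $A$ is in general position, every local minimizer of $(P_k)$ is a certificate.
\item[(b)] Every $k$-factor model satisfies
\[
\rho(\Sigma_x)\le\min\{\max(k,2),\,b(n)\}.
\]
\item[(c)] Some $k$-factor model attains this bound. If $n>k(k+1)/2$, a non-dominant one does.
\end{enumerate}
\end{thm}

The main step is the next lemma. Its proof computes the index of one quadratic form by completing the square in two orders, as in Haynsworth's inertia formula \cite{haynsworth}.

\begin{lem}\label{lem:k}
Let $k\ge2$, let $A\in\R^{n\times k}$ be in general position, and let $S=AA'+\Delta$ with $\Delta$ diagonal. If $(S,U)$ is a critical pair and $U$ has $k$ columns, then $S\succeq0$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:k}}]
Put $M=A'U\in\R^{k\times k}$, so that
\begin{equation}\label{first}
AM=-\Delta U .
\end{equation}

\textbf{Case 1:} $M=0$. Then $\Delta=0$ and $S=AA'\succeq0$.

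\textbf{Case 2:} $M$ is nonzero and singular. Since $A$ has rank $k$, \eqref{first} gives $\Delta\ne0$. Take a unit vector $z$ with $Mz=0$. Then $Uz\in\mathcal N(S)$ and $A'Uz=0$, so $Uz=0$ by Lemma \ref{lem:inj}. We conclude by the usual argument for rank-deficient points \cite{burer,journee}: for every $x\in\R^n$ the matrix $xz'$ is tangent, and \eqref{crit} gives $x'Sx\ge0$.

\textbf{Case 3:} $M$ is invertible. No $a_i$ is zero, so by \eqref{first} no $\delta_i$ is zero. Moreover,
\[
Q:=-U'\Delta U=M'M\succ0,\qquad S=\Delta+\Delta UQ^{-1}U'\Delta .
\]
Let $q$ be the number of negative $\delta_i$. By Lemma \ref{lem:schur} it is enough to prove $q\le k$. On the space of pairs $(H,W)$, with $H$ tangent at $U$ and $W\in\R^{k\times k}$, consider the form
\[
\Phi(H,W)=\ip{H+UW}{\Delta(H+UW)} .
\]

First complete the square in $W$. With $\widetilde W=W-Q^{-1}U'\Delta H$,
\[
\Phi=\ip H{SH}-\ip{\widetilde W}{Q\widetilde W}.
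\]
The change of variables $(H,W)\mapsto(H,\widetilde W)$ is linear and invertible. The first term is nonnegative by \eqref{crit}, and the second is negative definite in $k^2$ variables. Hence $\ind\Phi=k^2$.

Next complete the square in $H$. Write $W'u_i=g_i+(u_i'Wu_i)u_i$, where $g_i$ is orthogonal to $u_i$ and linear in $W$. With $\widetilde h_i=h_i+g_i$,
\[
\Phi=\sum_i\delta_i\|\widetilde h_i\|^2+\gamma(W),\qquad
\gamma(W)=\sum_i\delta_i(u_i'Wu_i)^2 .
\]
This change of variables is also invertible, and each $\widetilde h_i$ ranges over a space of dimension $k-1$. Therefore
\begin{equation}\label{count}
q(k-1)+\ind\gamma=k^2 .
\end{equation}
Lemma \ref{lem:gamma} in Appendix A shows that $\ind\gamma\ge2$ when $k\ge2$. So $q(k-1)<k^2-1$, which means $q\le k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) Apply Lemma \ref{lem:k} to the critical pair in \eqref{reduce}.

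(b) Let $k\ge2$ and let $A$ be arbitrary. Choose $A_j\to A$ in general position and put $\Sigma_j=A_jA_j'+\Psi$. By (a), a minimizer $T_j$ of $(P_k)$ for $\Sigma_j$ certifies the corresponding solution $D_j$. We have $D_j\succeq0$ and
\[
\ip{T_j}{\Psi T_j}\le\ip{T_j}{\Sigma_jT_j}=\tr D_j\le\tr\Sigma_j ,
\]
so $(T_j,D_j)$ has a convergent subsequence. Feasibility and \eqref{cert} pass to the limit, and hence $\rho(\Sigma_x)\le k$. For $k=1$, the bound $\rho(\Sigma_x)\le2$ follows from Theorem \ref{thm:spare} below, whose proof is independent of this section.

The Barvinok--Pataki theorem states that if $n$ linear equations have a positive semidefinite solution, then they have one of rank at most $b(n)$ \cite{barvinok,pataki}. Given a certificate $T$, apply it to the equations $t_i'Xt_i=\|t_i\|^2$, which are solved by $X=I$. We obtain a solution $WW'$ where $W$ has at most $b(n)$ columns, and $TW$ is a certificate.

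(c) Let $k=1$. For $n=2$ the bound is $1$, and $A=(1,1)'$ attains it. For $n\ge3$ take $A=(1,\dots,1,\sqrt2)'$, which is non-dominant. A certificate with one column would be a sign vector orthogonal to $A$, and there is none.

Let $k\ge2$. Theorem \ref{thm:dom} with $c=\min\{k,b(n)\}$ gives a model attaining the bound. Suppose now that $m=n-k(k+1)/2\ge1$, and let $e_1,\dots,e_k$ be the standard basis of $\R^k$. Define the rows of $V\in\R^{n\times k}$ and the matching entries of $\Delta$ as follows:
\begin{itemize}
\item first $e_1,\dots,e_k$, with entry $-k$;
\item then $(e_i-e_j)/\sqrt2$ for $i<j$, with entry $2$;
\item then $m$ copies of $\mathbf 1/\sqrt k$, with entry $k/m$.
\end{itemize}
Then $V'\Delta V=-kI+(kI-\mathbf 1\mathbf 1')+\mathbf 1\mathbf 1'=0$. In particular $\tr\Delta=0$, and $A=\Delta V$ is non-dominant.

Let $A'x=0$ and put $y=x-V(x_1,\dots,x_k)'$. The first $k$ coordinates of $y$ vanish, so $x'\Delta x=y'\Delta y\ge0$, with equality only if $x\in\mathcal R(V)$. Any certificate $T$ has unit rows and satisfies $A'T=0$. Since $\ip T{\Delta T}=\tr\Delta=0$, it follows that $T=VW$ for some $W$. The matrices $v_iv_i'$ span the symmetric matrices, so $WW'=I$ and $T$ has at least $k$ columns.
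\end{proof}

The theorem has consequences that make no reference to factor analysis. A correlation matrix is a positive semidefinite matrix with unit diagonal.

\begin{cor}\label{cor:sdp}
\begin{enumerate}
\item[(i)] If a correlation matrix annihilates a subspace of dimension at most $k$, then so does a correlation matrix of rank at most $\max(k,2)$.
\item[(ii)] Let $C$ be a diagonal matrix plus a symmetric matrix of rank at most $k$. The minimum of $\ip CY$ over correlation matrices $Y$ is attained at rank at most $\max(k,2)$.
\item[(iii)] Let $B_1,\dots,B_m$ be symmetric $d\times d$ matrices with no common nonzero null vector, and let $k=\sum_j\rank B_j-d$. If the equations $\ip{B_j}X=\beta_j$ have a positive semidefinite solution, they have one of rank at most $\max(k,2)$.
\end{enumerate}
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sdp}}]
In (i) and (ii) we may assume $1\le k<n$, where $n$ is the order of the matrices.

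(i) Write the subspace as $\mathcal R(A)$ and take $\Psi=I$. Then $A$ is non-dominant and $D^*=I$. The certificate $T$ from Theorem \ref{thm:main}(b) has unit rows and $A'T=0$. Take $TT'$.

(ii) Up to a diagonal, $C=AJA'$. The minima with and without the rank constraint are continuous in $C$, so we may assume that $A$ is in general position. Semidefinite duality gives an optimal $Y$ and a matrix $S=AJA'+\Delta\succeq0$ with $\Delta$ diagonal and $SY=0$. Every correlation matrix annihilating $\mathcal R(S)$ is optimal. If $\Delta\ne0$, then $\rank Y\le k$ by Lemma \ref{lem:inj}. If $\Delta=0$, apply (i) to $\mathcal R(S)$.

(iii) Write each $B_j$ as a sum of $\rank B_j$ terms $\pm vv'$. The $n=d+k$ vectors that occur are the rows of a matrix $V$ of rank $d$. Choose $A\in\R^{n\times k}$ with $\mathcal N(A')=\mathcal R(V)$. Given a solution $X$, write $VX^{1/2}=NU$, where $N\succeq0$ is diagonal and $U$ has unit rows. Then $(NA)'U=0$. By (i), $(NA)'\widehat U=0$ for some $\widehat U$ with unit rows and $\max(k,2)$ columns. Hence $N\widehat U=VW$ for some $W$. We have $v_i'WW'v_i=v_i'Xv_i$ for all $i$, so $WW'$ is a solution.
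\end{proof}

\section{Case of One Spare Column}

The limit argument in Theorem \ref{thm:main} preserves the existence of a certificate with $k$ columns, but it does not exclude spurious local minima for degenerate loadings. One more column excludes them.

\begin{thm}\label{thm:spare}
For every $k$-factor model and every $r\ge k+1$, each local minimizer of $(P_r)$ is a certificate. For every $k$ there is a non-dominant $k$-factor model with $\rho(\Sigma_x)=1$ for which $(P_k)$ has a local minimizer that is not global.
\end{thm}

We prove the first statement for all critical pairs, and the part of low rank need not be positive semidefinite. The direction $xz'$ used in Case 2 above is in general not tangent. We correct it by a matrix whose columns lie in $\mathcal N(S)$. Null vectors of $S$ play a related role in the dimension count of \cite{boumal}.

\begin{lem}\label{lem:spare}
Let $S=L+\Delta$, where $L$ is symmetric of rank at most $k$ and $\Delta$ is diagonal. If $(S,U)$ is a critical pair and $U$ has $r\ge k+1$ columns, then $S\succeq0$.
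\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:spare}}]
Write $L=AJA'$ with $A\in\R^{n\times k}$. Put $M=JA'U$, $m=\rank M$ and $Z=\{i:\delta_i=0\}$. The equation $SU=0$ reads $M'a_i=-\delta_iu_i$, and it has two consequences. For $i\notin Z$, the vector $u_i$ is orthogonal to $\mathcal N(M)$, which has dimension $r-m$. For $i\in Z$, the vector $a_i$ lies in $\mathcal N(M')$, which has the smaller dimension $k-m$.

Fix $x\in\R^n$, and let the columns of $P$ be an orthonormal basis of $\mathcal N(M)$. Apply Lemma \ref{lem:corr} of Appendix B to the rows indexed by $Z$ of the matrices $B=A$, $U$ and $G=\diag(x)UP$, with $p=r-m$ and $\ell=k-m$. Extend the resulting $V$ by zero rows outside $Z$ and put $z=Py$. (If $Z$ is empty, take $V=0$ and any unit $z\in\mathcal N(M)$.) Then $\|z\|=1$, $A'V=0$ and
\[
v_i'u_i=x_i\,u_i'z\qquad\text{for all }i,
\]
where both sides vanish for $i\notin Z$. So $H=xz'-V$ is tangent. Also $LV=0$ and $\Delta V=0$, whence $SV=0$. Therefore $x'Sx=\ip H{SH}\ge0$.
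\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:spare}}]
The first statement is Lemma \ref{lem:spare} applied to \eqref{reduce}. For the second we adapt the axial configuration of \cite{ocarroll} to a factor model. Let $n=2k$, let $\Psi\succ0$ be any diagonal matrix, and put
\begin{gather*}
a_1=e_1+2\sum_{j\ge2}e_j,\qquad a_2=e_1-2\sum_{j\ge2}e_j,\\
a_{2j-1}=a_{2j}=2e_j\quad(2\le j\le k).
\end{gather*}
If $U$ has unit rows and $y=u_1-u_2$, then
\[
f(U)-\tr\Psi=4-\|y\|^2+4\sum_{j\ge2}\|y+u_{2j-1}+u_{2j}\|^2 .
\]
The single column $(1,-1,\dots,-1)'$ makes this zero, so it is a certificate for $D^*=\Psi$.

Define $U_0\in\R^{n\times k}$ by $u_1=u_2=e_1$ and $u_{2j-1}=-u_{2j}=e_j$ for $j\ge2$. Then $f(U_0)=\tr\Psi+4$. For $U$ near $U_0$ with unit rows, let $g_1$ be the unit vector along $u_1+u_2$, and for $j\ge2$ let $g_j$ be the unit vector along $u_{2j-1}-u_{2j}$. We have $g_1'y=0$ and $g_j'(u_{2j-1}+u_{2j})=0$ for $j\ge2$. Hence
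\[
f(U)-\tr\Psi\ge4-\|y\|^2+4\sum_{j=1}^k(g_j'y)^2\ge4,
\]
because $\sum_jg_jg_j'$ is close to $I$.

Finally, $\Sigma_xU_0=DU_0$ with $D=\Psi+\diag(2,2,0,\dots,0)\succ0$. The derivative of $f$ with respect to each row length is therefore positive near $U_0$. Shrinking the rows of a nearby feasible $T$ to unit length cannot increase $f$, so $U_0$ is a local minimizer of $(P_k)$.
\end{proof}

\section{Approximate Case}

An observed covariance matrix rarely has the form \eqref{model} exactly. We therefore consider an arbitrary symmetric matrix $C$ and matrices $U$ with unit rows. With $Y$ ranging over correlation matrices, define
\begin{align*}
\operatorname{opt}(C)&=\min_Y\ip CY,\\
\Rg(C)&=\max_Y\ip CY-\min_Y\ip CY .
\end{align*}
The range $\Rg(C)$ does not depend on the diagonal of $C$. The number $\operatorname{opt}(\Sigma_x)$ is the largest $\tr D$ in MTFA \cite{saunderson}, and it equals the CMTFA value $\tr D^*$ whenever $D^*\succ0$.

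\begin{thm}\label{thm:approx}
Let $(S,U)$ be a critical pair, where $S-C$ is diagonal and $U$ has $r$ columns. Let $L$ be any symmetric matrix of rank at most $k$, and suppose that $s=r-2k\ge5$. Then
\[
\ip U{CU}-\operatorname{opt}(C)\le\frac{\Rg(C-L)}{s-2\sqrt s}.
\]
\end{thm}

In Lemma \ref{lem:spare}, the rows with $\delta_i\ne0$ were orthogonal to $\mathcal N(M)$. The next lemma is the approximate form of that fact.

\begin{lem}\label{lem:weights}
In the setting of Theorem \ref{thm:approx}, let $P\in\R^{r\times(r-k)}$ have orthonormal columns with $LUP=0$, and put $w_i=\|P'u_i\|^2$. There is a diagonal matrix $\Omega=\diag(\omega_i)\succeq0$ such that
\[
S\preceq L+\Omega\quad\text{and}\quad\sum_i\omega_iw_i\le\Rg(C-L).
\]
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:weights}}]
By semidefinite duality there are diagonal matrices $D_-\preceq C-L\preceq D_+$ such that $\Gamma=D_+-D_-$ has trace $\Rg(C-L)$. Put $F=D_+-(C-L)$. Then $0\preceq F\preceq\Gamma$, and $S=L-F+\Delta$ for a diagonal $\Delta$. The choice $\omega_i=\max(\delta_i,0)$ gives $S\preceq L+\Omega$.

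Let $X=UP$. From $SX=LX=0$ we get $\Delta X=FX$. Let $X_+$ be $X$ with the rows where $\delta_i\le0$ set to zero. The rows of $X$ and $X_+$ have length at most one. By the Cauchy--Schwarz inequality for $F$,
\begin{align*}
\sum_i\omega_iw_i&=\ip{X_+}{FX}\\
&\le\ip{X_+}{\Gamma X_+}^{1/2}\ip X{\Gamma X}^{1/2}\le\tr\Gamma.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:approx}}]
For every correlation matrix $Y$,
\begin{equation}\label{gap}
\ip CY-\ip U{CU}=\ip SY,
\end{equation}
so we may assume that $S\not\succeq0$. A matrix $P$ as in Lemma \ref{lem:weights} exists because $\rank LU\le k$. Fix $\eta>0$ and put $\Theta=\diag(\theta_i)$, where $\theta_i=\omega_iw_i+\eta$. Let $\tau>0$ be the least number with $S+\tau\Theta\succeq0$. Choose $x$ with
\[
Sx=-\tau\Theta x,\qquad x'\Theta x=1 .
\]
Put $\Xi=\Omega+\tau\sqrt s\,\Theta\succ0$. Since $w_i\le1$, we have $\Xi_{ii}w_i\le(1+\tau\sqrt s)\theta_i$. Hence $G=\Xi^{1/2}\diag(x)UP$ satisfies $\|G\|^2\le1+\tau\sqrt s$.

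Apply Lemma \ref{lem:corr} to this $G$ and to $B=\Xi^{-1/2}L$, with $p=r-k$ and $\ell=k$. Write the matrix it produces as $\Xi^{1/2}V$, and put $z=Py$. Then $\|z\|=1$, $LV=0$, the matrix $H=xz'-V$ is tangent, and
\[
\ip V{\Xi V}\le\frac{1+\tau\sqrt s}{s}.
\]
We have $\ip V{SV}\le\ip V{\Omega V}$ and
\[
2x'\Theta Vz\le\frac1{\sqrt s}+\sqrt s\,\ip V{\Theta V}.
\]
Therefore
\begin{align*}
0\le\ip H{SH}&=-\tau+2\tau\,x'\Theta Vz+\ip V{SV}\\
&\le-\tau+\frac{\tau}{\sqrt s}+\ip V{\Xi V}\\
&\le-\tau\Big(1-\frac2{\sqrt s}\Big)+\frac1s .
\end{align*}
Since $s\ge5$, this gives $\tau\le1/(s-2\sqrt s)$. By Lemma \ref{lem:weights},
\[
\ip SY\ge-\tau\tr\Theta\ge-\frac{\Rg(C-L)+n\eta}{s-2\sqrt s}.
\]
Substitute this in \eqref{gap} and let $\eta\to0$.
\end{proof}

The bound of \cite{mei} is $\Rg(C)/(r-1)$. For $L=0$ ours has the same leading term as $r\to\infty$ and is somewhat weaker. The gain comes from the choice of $L$. If $C=AA'+\Psi+E$, the error is at most $2n\|E\|_{\mathrm{op}}/(s-2\sqrt s)$ whatever the loadings, while $\Rg(C)$ can be of order $n^2$ even for a star.

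There is also a gain without any model. Let $r\ge32$ and $k=\lfloor r/4\rfloor$, and let $L$ retain the $k$ eigenvalues of $C$ of largest modulus (all of them if $k\ge n$). Then $\|C-L\|_{\mathrm{op}}\le2\|C\|/\sqrt r$ and $s-2\sqrt s\ge r/4$, so
\[
\ip U{CU}-\operatorname{opt}(C)\le\frac{16\,n\,\|C\|}{r^{3/2}}.
\]
For entries bounded by one, as in Max-Cut on a dense graph, this is at most $16n^2/r^{3/2}$, where \cite{mei} gives $O(n^2/r)$.

\section{Conclusion}

The CMTFA solution of a $k$-factor model has a certificate with $\min\{\max(k,2),b(n)\}$ columns, and this is best possible for all $1\le k<n$. Every local minimizer is a certificate with $k+1$ columns, and with $\max(k,2)$ columns for loadings in general position. For such loadings the solution either recovers the model or has rank at least $n-k$. Our error bound for approximate models requires $2k+5$ columns. We do not know whether a bound linear in the model error already holds with $k+1$.

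\appendices
\section{}

The following lemma saves the last column in Theorem \ref{thm:main}. It fails for $k=1$, which is why the star is exceptional.

\begin{lem}\label{lem:gamma}
Let $k\ge2$. Let $u_1,\dots,u_n\in\R^k$ be unit vectors and let $\delta_1,\dots,\delta_n$ be real numbers with $Q=-\sum_i\delta_iu_iu_i'\succ0$. Then the form $\gamma(W)=\sum_i\delta_i(u_i'Wu_i)^2$ on $\R^{k\times k}$ has index at least $2$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gamma}}]
Write $\gamma(\cdot,\cdot)$ for the associated bilinear form, $E_{ab}$ for the matrix units, and $\sigma=\tr Q=-\sum_i\delta_i>0$. Then
\begin{gather*}
\gamma(I)=-\sigma,\qquad\gamma(I,E_{ab})=-Q_{ab},\\
\sum_{a,b}\gamma(E_{ab})=\sum_i\delta_i\|u_i\|^4=-\sigma .
\end{gather*}
The matrices $W_{ab}=E_{ab}-(Q_{ab}/\sigma)I$ satisfy $\gamma(I,W_{ab})=0$ and $\gamma(W_{ab})=\gamma(E_{ab})+Q_{ab}^2/\sigma$. Hence
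\[
\sum_{a,b}\gamma(W_{ab})=\frac{\tr(Q^2)-(\tr Q)^2}{\sigma}<0,
\]
because $Q$ is positive definite of order at least two. So $\gamma(W_{ab})<0$ for some $a,b$, and $\gamma$ is negative definite on the plane spanned by $I$ and this $W_{ab}$.
\end{proof}

\section{}

This lemma constructs the corrections used in Sections V and VI. The equation $B'V=0$ imposes up to $\ell r$ scalar conditions, but it costs only $\ell$ dimensions in the choice of $y$.

\begin{lem}\label{lem:corr}
Let $U\in\R^{n\times r}$ have unit rows, let $B$ have $n$ rows and rank at most $\ell$, and let $G\in\R^{n\times p}$ with $p>\ell$. There are a unit vector $y\in\R^p$ and a matrix $V\in\R^{n\times r}$ such that
\[
B'V=0,\qquad v_i'u_i=(Gy)_i\ \text{ for all }i,\qquad\|V\|^2\le\frac{\|G\|^2}{p-\ell}.
\]
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:corr}}]
Let $\Pi$ be the orthogonal projector onto $\mathcal R(B)$, and let $K=\Pi\circ UU'$ be the entrywise product. Then $K\succeq0$ by the Schur product theorem, and $\tr K=\tr\Pi\le\ell$. For $\lambda\in\R^n$, the matrix $V=(I-\Pi)\diag(\lambda)U$ satisfies $B'V=0$ and
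\begin{equation}\label{V}
v_i'u_i=\big((I-K)\lambda\big)_i,\qquad\|V\|^2=\lambda'(I-K)\lambda .
\end{equation}
In particular $I-K\succeq0$.

Fix $\eta>0$, and put $R=(1+\eta)I-K\succ0$ and $F=R^{-1/2}G$. Let $\mu$ be the least eigenvalue of $F'F$, with unit eigenvector $y$. If $\mu>0$, the orthogonal projector $\Pi_F$ onto $\mathcal R(F)$ has rank $p$, and $FF'\succeq\mu\Pi_F$. Then
\[
\|G\|^2=\tr(RFF')\ge\mu\tr(R\,\Pi_F)\ge\mu(p-\tr K).
\]
So $\mu\le\|G\|^2/(p-\ell)$, and this also holds if $\mu=0$.

Take $\lambda=R^{-1}Gy$, so that $\lambda'R\lambda=\mu$. By \eqref{V},
\[
\|V\|^2+\eta\|\lambda\|^2=\mu,\qquad v_i'u_i=(Gy)_i-\eta\lambda_i .
\]
As $\eta\to0$, the pairs $(y,V)$ stay bounded and $\|\eta\lambda\|^2\le\eta\mu\to0$. Any limit point of these pairs has the required properties.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ledermann} W. Ledermann, ``On a problem concerning matrices with variable diagonal elements,'' \emph{Proc. Roy. Soc. Edinburgh}, vol. 60, 1940.
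\bibitem{bentler} P. M. Bentler and J. A. Woodward, ``Inequalities among lower bounds to reliability: With applications to test construction and factor analysis,'' \emph{Psychometrika}, vol. 45, 1980.
\bibitem{dellariccia} G. Della Riccia and A. Shapiro, ``Minimum rank and minimum trace of covariance matrices,'' \emph{Psychometrika}, vol. 47, 1982.
\bibitem{tenberge} J. M. F. ten Berge, T. A. B. Snijders, and F. E. Zegers, ``Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis,'' \emph{Psychometrika}, vol. 46, 1981.
\bibitem{burer} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.
\bibitem{hasan} M. M. Hasan, S. Wei, and A. Moharrer, ``Latent factor analysis of Gaussian distributions under graphical constraints,'' arXiv:1801.03481, 2018. Extended version: arXiv:2001.02712.
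\bibitem{barvinok} A. I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol. 13, 1995.
\bibitem{pataki} G. Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol. 23, 1998.
\bibitem{nagy} M. E.-Nagy, M. Laurent, and A. Varvitsiotis, ``Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope,'' \emph{J. Combin. Theory Ser. B}, vol. 108, 2014.
\bibitem{frostig} R. Frostig and S. I. Wang, ``A sub-constant improvement in approximating the positive semidefinite Grothendieck problem,'' arXiv:1408.2270, 2014.
\bibitem{boumal} N. Boumal, V. Voroninski, and A. S. Bandeira, ``Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs,'' \emph{Comm. Pure Appl. Math.}, vol. 73, 2020.
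\bibitem{ocarroll} L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, ``The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound,'' arXiv:2211.12389, 2022.
\bibitem{waldspurger} I. Waldspurger and A. Waters, ``Rank optimality for the Burer--Monteiro factorization,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{rakoto} F. Rakoto Endor and I. Waldspurger, ``Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs,'' arXiv:2411.03103, 2024.
\bibitem{mei} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, ``Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality,'' in \emph{Proc. COLT}, 2017. arXiv:1703.08729.
\bibitem{wu} H. Wu, ``Simple cuts, simple landscape: Dimension-free rank bounds for Burer--Monteiro factorizations via rank-width,'' arXiv:2610.40872, 2026.
\bibitem{saunderson} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 33, 2012.
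\bibitem{anderson} T. W. Anderson and H. Rubin, ``Statistical inference in factor analysis,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 5, 1956.
\bibitem{haynsworth} E. V. Haynsworth, ``Determination of the inertia of a partitioned Hermitian matrix,'' \emph{Linear Algebra Appl.}, vol. 1, 1968.
\bibitem{journee} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, ``Low-rank optimization on the cone of positive semidefinite matrices,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
\end{thebibliography}

\end{document}
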